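# A dual ascent algorithm for traffic coordination with iteration and evaluation bounds independent of the network size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daugherty, Reveliotis and Mohler bound the makespan of agents on a guidepath network by a Lagrangian dual, for which they propose an ascent algorithm with monotone improvement and finite convergence. We give an ascent algorithm for the same dual with polynomial bounds in which the size of the network does not appear. Consider a feasible instance with $K$ agents, horizon $T$, and at most $\Delta$ transitions into or out of any edge, and put $D=18K\Delta(T+1)$. Every iteration optimizes over $O(D)$ multipliers, the dual value never decreases, and an exact optimum is returned after an expected $O(D\log^2D)$ iterations. An inexact version attains error $\varepsilon(1+\Lambda)$ with probability at least $1-\delta$, where $\Lambda$ is the least $\ell_1$ norm of an optimal multiplier vector. It uses an expected $O(D\log(D/\delta)\log^2(D/\varepsilon))$ evaluations of the dual function. On a family of instances with $\Delta=2$, any method that learns the available routes only through such evaluations needs $\Omega(KT)$ of them to reach an accuracy of order $1/(KT)$.

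## 1 Introduction

A set of agents must travel to given destinations over a network of zones. Each zone holds one agent at a time, and the last agent should arrive as early as possible. The problem arises for automated guided vehicles and for the transport of ions in quantum processors.

Daugherty, Reveliotis and Mohler [5] obtain lower bounds on the makespan by relaxing the constraints that couple the agents. One *evaluation* of the resulting dual function is a shortest-path computation for each agent. Their main result [5, Proposition 4.4] states that a customized ascent algorithm reaches a maximizer of this function in finitely many iterations. It gives neither a rate nor a polynomial bound. They later solved the dual through linear programming [6].

For a network with edge set $E$ and bounded degree, both approaches work in a space of dimension $\Theta(K|E|T)$. General cutting-plane methods [9, 12] use about that many evaluations. Yet $K$ agents can congest only $O(K)$ zones in a period, however large the network is. We show that the congested zones can be found during the ascent, so that $|E|$ disappears from these counts.

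Assume that the relaxed problem is feasible, and let $D$ and $\Lambda$ be as in the abstract. We prove the following.

1. **Monotone, geometric and exact convergence** (Proposition 4.5). The algorithm maximizes the dual function over blocks of $O(D)$ multipliers. If its random choice succeeds, an explicit bound on the optimality gap halves every $O(\log D)$ iterations. With restarts, it always returns an exact optimum, after an expected $O(D\log^2D)$ iterations. A deterministic version takes $O(KD\log D)$ iterations.
2. **Few evaluations** (Proposition 4.7). Error $\varepsilon(1+\Lambda)$ is attained with probability at least $1-\delta$, using $\tilde O(D)$ evaluations and $\tilde O(D^2|E|+D^3)$ arithmetic operations in expectation. Here $\tilde O$ hides powers of $\log(D/(\varepsilon\delta))$.
3. **Lower bounds** (Proposition 5.1). For $\Delta=2$ and $T$ at least logarithmic in $K$, the block size is optimal up to a constant. Among black-box methods, at accuracy of order $1/(KT)$, the number of evaluations is optimal up to a factor $O(\log^3(KT))$.

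Sections 2 and 3 recall the scheduling problem and its dual. Section 4 develops and analyzes the algorithm. Section 5 constructs the example that gives the lower bounds. Section 6 compares the results with earlier work, and Section 7 concludes.

## 2 The scheduling problem and its MIP formulation

### 2.1 Notation

We use the model of [5].

- $E$ is a set of directed edges that come in opposite pairs. The pair $[e]=\{e,\bar e\}$ is a *zone*.
- $e^\bullet$ is the set of edges to which an agent on $e$ can move in one period. Every edge has at most $\Delta\ge1$ successors and at most $\Delta$ predecessors.
- There are $K\ge2$ agents, and the periods are $0,\dots,T$, with $T\ge1$.
- A *route* of agent $a$ is a sequence $e_0=s_a,e_1,\dots,e_T=d_a$ with $e_{t+1}\in e_t^\bullet\cup\{e_t\}$ that stays on $d_a$ once it gets there.
- A *plan* is a choice of one route per agent. It is encoded by the binary vector $x$ with $x_{a,e,t}=1$ when $a$ is on $e$ in period $t$. The set of plans is $X$, and $P=\operatorname{conv}X$.

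### 2.2 Constraints and objective

The coupling constraints have the form $\ell_i(x)\le1$, $i\in I$. We call the linear function $\ell_i$ the *load* of constraint $i$. For each zone $z$ and period $t$ there is a *zone constraint* $i=(z,t)$, with

$$\ell_i(x)=\sum_a\sum_{e\in z}x_{a,e,t}.$$

There is an *entry constraint* $i=(a,e,e',t)$ whenever $t<T$, $e$ is not a destination, and $e'\in e^\bullet\setminus\{d_a\}$. It forbids $a$ to move into a zone that was just occupied:

$$\ell_i(x)=\frac12\Big(x_{a,e,t}+x_{a,e',t+1}+\sum_{a'\ne a}\sum_{e''\in[e']}x_{a',e'',t}\Big).$$

Its *parent* is the zone constraint $\hat\imath=([e'],t)$. On $P$,

$$0\le \ell_i\le K\ \text{ for all } i,\qquad \ell_i\le1+\tfrac12\ell_{\hat\imath}\ \text{ for entry constraints}. \tag{1}$$

The arrival time of $a$ is $\tau_a(x)=T+1-\sum_tx_{a,d_a,t}$. The makespan $w(x)=\max_a\tau_a(x)$ is convex and lies in $[0,T]$ on $P$. The scheduling problem is to minimize $w$ over the plans that satisfy all coupling constraints.

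**Standing assumption.** Some point of $P$ satisfies all coupling constraints. This holds whenever a feasible schedule exists within the horizon.

## 3 The Lagrangian relaxation and the dual problem

### 3.1 The dual function and its evaluation

Let $\nu$ range over probability vectors on the agents, and let $\pi\in\mathbb R^I_{\ge0}$. The dual problem is to maximize

$$\theta(\nu,\pi)=\min_{x\in X}\Big\{\nu\cdot\tau(x)+\sum_{i\in I}\pi_i(\ell_i(x)-1)\Big\}.$$

This is the function in [5, Eq. (19)] plus the constant $T+1$, with $\pi=(\lambda,2\mu)$. An evaluation returns its value and a minimizing plan. With

$$D=18K\Delta(T+1),$$

the dynamic program of [5, Section 3.2.2] performs an evaluation in $O(D|E|)$ operations.

By LP duality, the maximum of $\theta$ is

$$\theta^*=\min\{w(x):x\in P,\ \ell(x)\le\mathbf 1\}.$$

Fix a minimizer $x^*$. Fix also a dual optimum $(\nu^*,\pi^*)$ for which $\Lambda=\|\pi^*\|_1$ is smallest. Since $\nu^*\cdot\tau\le w$,

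$$\pi^*\cdot\ell(x)\ge\Lambda+\theta^*-w(x)\qquad(x\in P). \tag{2}$$

### 3.2 Restricted problems

For a list $f$ of affine functions, let $\mathrm{LP}(f)$ be the problem $\min\{w(x):x\in P,\ f(x)\le0\}$. Its dual function is

$$\varphi(\nu,\sigma)=\min_{x\in X}\{\nu\cdot\tau(x)+\sigma\cdot f(x)\},\qquad\sigma\ge0.$$

For $\eta\ge0$, an *$\eta$-solution* is a point $x\in P$ together with multipliers $(\nu,\sigma)$ such that

$$f(x)\le\eta\mathbf 1,\qquad w(x)\le\varphi(\nu,\sigma)+\eta.$$

By weak duality, $w(x)$ then exceeds the optimal value of $\mathrm{LP}(f)$ by at most $\eta$. A $0$-solution is an optimal primal-dual pair.

For $S\subseteq I$, write $\mathrm{LP}(S)$ for the problem with $f=(\ell_i-1)_{i\in S}$. It is feasible, and its value $\theta_S$ is the maximum of $\theta(\nu,\pi)$ subject to $\operatorname{supp}\pi\subseteq S$.

## 4 Solving the dual problem

The algorithm maintains a running average of primal solutions and prices the constraints that this average loads heavily. Section 4.1 shows that there are few such constraints. Section 4.2 shows how to stop a primal solution from grossly overloading the others.

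### 4.1 The heavily loaded constraints

For $y\in\operatorname{conv}(X\cup\{0\})$, let $H(y)$ consist of

- the zone constraints with $\ell_i(y)>3/4$;
- the entry constraints with $\ell_i(y)>3/4$ and $\ell_{\hat\imath}(y)\le5/4$;
- the parents of these entry constraints.

Thus $H(y)$ contains the parent of each of its entry constraints. Moreover,

$$\ell(y)\le\tfrac54\mathbf 1\ \text{ and }\ i\notin H(y)\quad\Longrightarrow\quad\ell_i(y)\le\tfrac34. \tag{3}$$

**Lemma 4.1.** *For every such $y$, we have $|H(y)|\le D$.*

*Proof:* We have $\sum_ey_{a,e,t}\le1$ for all $a,t$. Hence at most $4K/3$ zones have load above $3/4$ in any period. An entry constraint in $H(y)$ satisfies

$$y_{a,e,t}+y_{a,e',t+1}\ge2\ell_i(y)-\ell_{\hat\imath}(y)>\tfrac14.$$

For fixed $a$ and $t$, the left side sums to at most $2\Delta$ over all pairs $(e,e')$. So at most $8\Delta$ pairs qualify. Counting their parents as well gives $|H(y)|\le(4/3+16\Delta)K(T+1)\le D$. □

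Consequently, the arithmetic complexity of the optimum does not depend on $|E|$ either. Put $Q=(3D^2)^{3D}$.

**Lemma 4.2.** *If $|S|\le2D$, then $\theta_S$ is rational with denominator at most $Q$. The same holds for $\theta^*$, and $\Lambda\le DQ$.*

*Proof:* The value $\theta_S$ is the maximum of $\zeta$ subject to $\nu\ge0$, $\sum_a\nu_a=1$, $\pi\ge0$, and

$$\zeta\le\nu\cdot\tau(x)+\sum_{i\in S}\pi_i(\ell_i(x)-1)\qquad(x\in X). \tag{4}$$

This LP has $N=1+K+|S|\le3D$ variables. After doubling the rows (4), its data are integers of absolute value at most $2(T+K)\le D$. Its feasible region contains no line, so it has an optimal vertex. By Cramer's rule, each coordinate of that vertex is a ratio of integers of absolute value at most $N!\,D^N\le Q$.

By (3), $H(x^*)$ contains every constraint that is tight at $x^*$. By complementary slackness it contains $\operatorname{supp}\pi^*$. Hence $\theta^*=\theta_{H(x^*)}$. The optimal vertex for $S=H(x^*)$ is therefore a dual optimum, and it has $\|\pi\|_1\le DQ$. □

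### 4.2 Random groups of zones

Let $h$ assign each zone to one of $K$ groups, and define the group loads

$$G_{j,t}(x)=\sum_{z:\,h(z)=j}\ell_{(z,t)}(x).$$

For an integer $c$ with $1\le c\le K$, call $(h,c)$ *admissible* if $G_{j,t}(x^*)\le c$ for all $j,t$. In that case the $K(T+1)$ inequalities $G_{j,t}\le c$ cap every zone load at $c$ without cutting off $x^*$.

**Lemma 4.3.** *If $c=K$, then $(h,c)$ is admissible for every $h$. If $0<\delta\le1/2$, the values $h(z)$ are independent and uniform, and*

$$c=\min\{K,\ \lceil\ln(6K(T+1)/\delta)\rceil\}, \tag{5}$$

*then $(h,c)$ is admissible with probability at least $1-\delta$.*

*Proof:* Fix $t$. The numbers $p_z=\ell_{(z,t)}(x^*)$ lie in $[0,1]$ and sum to at most $K$, which proves the first claim. Since $\exp(p)-1\le(\mathrm e-1)p$ on $[0,1]$,

$$\mathbb E\exp(G_{j,t}(x^*))=\prod_z\Big(1+\frac{\exp(p_z)-1}{K}\Big)\le\exp(\mathrm e-1)<6.$$

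Thus $\Pr[G_{j,t}(x^*)>c]\le6\exp(-c)$. A union bound over the $K(T+1)$ pairs $(j,t)$ finishes the proof. □

### 4.3 The complete algorithm and its progress

A *run* has as parameters a pair $(h,c)$, a tolerance $\eta\in[0,1/4]$, and a length $n$. Put $\alpha=1/(4c+4)$.

1. **Initialization.**
   - (a) Let $y_0=0$ (a *cold start*), or let $y_0$ be a known feasible schedule (a *warm start*).
   - (b) Evaluate $\theta$ at uniform $\nu$ and $\pi=0$. The returned plan $x'_0$ gives every agent a fastest route.
   - (c) The first *incumbent* has $\pi=0$, with $\nu$ concentrated on an agent that arrives last in $x'_0$. Together with $x'_0$, it is a $0$-solution of $\mathrm{LP}(S_0)$ for $S_0=\emptyset$.

2. **Main iteration,** for $k=1,\dots,n$.
   - (a) *Probe.* Find an $\eta$-solution of
     $$\min\{w(x):x\in P,\ \ \ell_i(x)\le1\ (i\in H(y_{k-1})),\ \ G_{j,t}(x)\le c\ (\text{all }j,t)\}.$$
     Call its primal part $x_k$. If this problem is found to be infeasible, abort the run.
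   - (b) *Average.* Set $y_k=(1-\alpha)y_{k-1}+\alpha x_k$.
   - (c) *Ascend.* Set $S_k=H(y_k)\cup H(x'_{k-1})$ and find an $\eta$-solution of $\mathrm{LP}(S_k)$. Call its primal part $x'_k$. Its multipliers replace the incumbent if they have a strictly larger value of $\theta$.

Let $\theta_k$ be the value of the incumbent after iteration $k$. Each change of incumbent is a strict improvement. An iteration may leave the incumbent unchanged, and such iterations are counted in all bounds below.

Both subproblems have at most $2D$ constraints besides $x\in P$. The group inequalities occur only in the probe, so $\theta_k$ is a valid lower bound on the makespan for every $h$. Pricing a group inequality raises the multipliers of all its zones equally. Hence the dual function of the probe also costs one evaluation of $\theta$.

Put $\gamma_k=(1-\alpha)^k$. For $k\ge1$ we can write

$$y_k=\gamma_ky_0+(1-\gamma_k)\bar x_k,$$

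where $\bar x_k\in P$ is a convex combination of $x_1,\dots,x_k$. Let $\Gamma=\Lambda$ for a cold start and $\Gamma=T$ for a warm start.

**Lemma 4.4.** *Suppose that a run completes iteration $k\ge1$. Then $\ell(y_k)\le(1+\eta)\mathbf 1$. If also*

$$w(x_j)\le\theta^*+\eta\qquad(j=1,\dots,k), \tag{6}$$

*then*

$$\theta^*-\theta_k\le4K\Gamma\gamma_k+5K\eta(1+\Lambda). \tag{7}$$

*If $(h,c)$ is admissible, the run never aborts and (6) holds.*

*Proof:* The load bound holds for $y_0$. Assume it for $y_{k-1}$. If $i\in H(y_{k-1})$, then $\ell_i(x_k)\le1+\eta$, so $\ell_i(y_k)\le1+\eta$. Otherwise $\ell_i(y_{k-1})\le3/4$ by (3). The group inequalities bound every zone load of $x_k$ by $c+\eta$, so (1) gives $\ell_i(x_k)\le c+1$. Therefore

$$\ell_i(y_k)\le\tfrac34+\alpha(c+1)=1.$$

Next put $\beta=1/(4K)$ and $y'=(1-\beta)y_k+\beta x'_k$. For $i\in H(y_k)\subseteq S_k$, both $y_k$ and $x'_k$ have load at most $1+\eta$. For every other $i$, (1) and (3) give $\ell_i(y')\le3/4+\beta K=1$. Hence

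$$\pi^*\cdot\ell(y')\le\Lambda(1+\eta). \tag{8}$$

We now bound the same quantity from below. By (6) and convexity, $w(\bar x_k)\le\theta^*+\eta$. So (2) gives

$$\pi^*\cdot\ell(\bar x_k)\ge\Lambda-\eta,\qquad \pi^*\cdot\ell(x'_k)\ge\Lambda+\theta^*-w(x'_k).$$

Also $\pi^*\cdot\ell(y_0)\ge\Lambda-\Gamma$. This is trivial for a cold start, and for a warm start it follows from (2) and $\theta^*-w(y_0)\ge-T$. The point $y'$ combines $y_0$, $\bar x_k$ and $x'_k$ with weights $(1-\beta)\gamma_k$, $(1-\beta)(1-\gamma_k)$ and $\beta$. Thus

$$\pi^*\cdot\ell(y')\ge\Lambda-\gamma_k\Gamma-\eta+\beta(\theta^*-w(x'_k)).$$

Comparison with (8) yields

$$\theta^*-w(x'_k)\le4K\big(\gamma_k\Gamma+\eta(1+\Lambda)\big).$$

Since $\theta_k\ge w(x'_k)-\eta$, inequality (7) follows.

Finally, if $(h,c)$ is admissible, then $x^*$ is feasible for every probe. Each probe then has optimal value at most $\theta^*$, which gives (6). □

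### 4.4 Monotonicity and exact termination

The *exact algorithm* uses $\eta=0$ and runs of length

$$n^*=\big\lceil(4c+4)\ln(8KDQ^3)\big\rceil=O(cD\log D).$$

It stops at the end of a run if

$$w(x_j)\le\theta_{n^*}\qquad(j=1,\dots,n^*). \tag{9}$$

If the run aborts or the test fails, it draws a new $h$ and begins another run from $y_0$. The new run inherits the incumbent, together with the latest $S_k$ and $x'_k$.

**Proposition 4.5.** *Under the standing assumption, the exact algorithm has the following properties.*

*(i) The set $S_k$ has at most $2D$ elements and contains the support of the previous incumbent's $\pi$. The new incumbent maximizes $\theta$ subject to $\operatorname{supp}\pi\subseteq S_k$. In particular, $\theta_k=\theta_{S_k}\ge\theta_{k-1}$.*

*(ii) In a run with admissible $(h,c)$, for $k\ge1$,*

$$\theta^*-\theta_k\le4K\Gamma\exp\Big(-\frac{k}{4c+4}\Big).$$

*(iii) The returned incumbent is always an exact dual optimum. With random $h$ and $c$ given by (5) for $\delta=1/2$, the expected total number of iterations is $O(D\log^2D)$. With $c=K$ and any fixed $h$, the algorithm is deterministic and takes $O(KD\log D)$ iterations.*

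*(iv) A run can be implemented with $D^{O(1)}$ evaluations and $|E|\,D^{O(1)}$ operations on rationals of $D^{O(1)}$ bits.*

*Proof:* (i) The size bound is Lemma 4.1. Suppose inductively that the previous incumbent and $x'_{k-1}$ form a $0$-solution of $\mathrm{LP}(S_{k-1})$, and let $\pi_i>0$ in that incumbent. Then $i\in S_{k-1}$, and $\ell_i(x'_{k-1})=1$ by complementary slackness. If $i$ is an entry constraint, its parent also lies in $S_{k-1}$ and so has load at most $1$ at $x'_{k-1}$. In either case $i\in H(x'_{k-1})\subseteq S_k$. Hence $\theta_{S_k}\ge\theta_{k-1}$. If equality holds, the old incumbent is optimal for $S_k$. Otherwise it is replaced by an optimal one.

(ii) This is Lemma 4.4 with $\eta=0$.

(iii) Suppose that (6) holds throughout a run. We have $\Gamma\le DQ$, by Lemma 4.2 for a cold start and by $T\le D$ for a warm start. So (7) gives

$$0\le\theta^*-\theta_{n^*}\le\frac1{2Q^2}.$$

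By (i) and Lemma 4.2, both numbers have denominator at most $Q$. Distinct such numbers differ by at least $Q^{-2}$, so $\theta_{n^*}=\theta^*$.

The test (9) implies (6), because $\theta_{n^*}\le\theta^*$. Thus the algorithm stops only at an optimum. Conversely, in an admissible run (6) holds, so $\theta_{n^*}=\theta^*$ and (9) holds. By Lemma 4.3, the expected number of runs is at most two in the randomized version, where $c=O(\log D)$. One run suffices when $c=K$.

(iv) The dual of each subproblem has the form (4), with $O(D)$ variables and rows of $O(D\log D)$ bits. One evaluation solves its separation problem. By [7, Theorem 6.4.9 and Lemma 6.5.15], such an LP can be solved, or found unbounded, in oracle-polynomial time. The same results supply optimal multipliers for the rows produced by the oracle. These multipliers express the primal solution as a convex combination of plans, with coefficients of $D^{O(1)}$ bits.

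A run has $D^{O(1)}$ iterations, so the entries of $y_k$ also have $D^{O(1)}$ bits. Each evaluation, each update of $y_k$, and each computation of a set $H(\cdot)$ takes $O(D|E|)$ operations. □

In particular, an admissible run with a warm start reaches additive error $\varepsilon\le1$ within $O(c\log(KT/\varepsilon))$ iterations.

### 4.5 An implementation with few evaluations

We use the following consequence of [12, Theorem 31]. Suppose that an oracle answers each query $u\in\mathbb R^N$ with a closed half-space whose boundary contains $u$, and let $0<r<1$. A randomized method queries the oracle and stops with the guarantee that the part of $[-1,1]^N$ lying in all returned half-spaces contains no Euclidean ball of radius $r$. In expectation it uses $O(N\log(2N/r))$ queries and $N^3\log^{O(1)}(2N/r)$ further operations. By restarting executions that run too long, we may assume that the final execution always obeys the query bound.

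The next lemma is a standard use of this result. We include the proof because we need the primal point as well as the multipliers.

**Lemma 4.6.** *Let $0<\eta\le1/4$, and let $f$ be the constraint list of a subproblem in Step 2(a) or 2(c). One can find an $\eta$-solution of $\mathrm{LP}(f)$, or correctly report that it is infeasible, with an expected $O(D\log(D/\eta))$ evaluations and $D^3\log^{O(1)}(D/\eta)$ further operations.*

*Proof:* The list has at most $2D$ functions, each bounded by $K$ in absolute value on $P$. Put $R=(T+1)/\eta$, and let $U$ be the set of multipliers $(\nu,\sigma)$ with $\|\sigma\|_1\le R$. In the coordinates $u=(\nu_1,\dots,\nu_{K-1},\sigma/R)$, the set $U$ is a product of standard simplices of total dimension $N\le3D$. It lies in $[-1,1]^N$ and contains a ball of radius $1/(2N)$. For $x\in X$ and $u\in U$, the function

$$\mathcal L(x,u)=\nu\cdot\tau(x)+\sigma\cdot f(x)$$

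takes values in an interval of length $V=T+2KR$.

Run the method with $r=\eta/(4NV)$. At a query outside $U$, return a half-space containing $U$. At a query $u_j\in U$, evaluate $\varphi$, obtain a minimizing plan $x^j$, and return

$$\{u:\mathcal L(x^j,u)\ge\mathcal L(x^j,u_j)\}.$$

If $\mathcal L(x^j,\cdot)$ is constant, stop instead. At least one query lies in $U$, since $U$ contains a ball of radius $r$. Put $B=\max_j\varphi(u_j)$ and $\hat\varphi(u)=\min_j\mathcal L(x^j,u)$. We claim that

$$\max_U\hat\varphi\le B+\eta/2. \tag{10}$$

This is clear if we stopped at a constant function. Otherwise, every $u\in U$ with $\hat\varphi(u)>B$ lies in all returned half-spaces. If (10) failed, shrink $U$ toward a maximizer of $\hat\varphi$ by the factor $\eta/(2V)$. By concavity, $\hat\varphi>B$ on the shrunken set. That set contains a ball of radius $r$, a contradiction.

By the minimax theorem, the left side of (10) is the minimum of

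$$\Phi(x)=w(x)+R\max\{0,\max_if_i(x)\}$$

over convex combinations of the plans $x^j$. This is an explicit LP with $J=O(D\log(D/\eta))$ variables and constraints. Its data are bounded by a polynomial in $D/\eta$, and uniform weights give an interior starting point. Path following [15] solves it within $\eta/2$ in $O(\sqrt J\log(D/\eta))$ Newton steps, each costing $O(J^{2.5})$ with fast matrix multiplication. We obtain $x\in P$ with $\Phi(x)\le B+\eta$.

In particular, $w(x)\le B+\eta$. If $f(x)\le\eta\mathbf 1$, then $x$ and the best query form an $\eta$-solution. If $\mathrm{LP}(f)$ is feasible, this is always the case, because then $B\le T$ and $f_i(x)\le(T+\eta)/R\le\eta$. So in the remaining case we may report infeasibility. The cost bounds follow from $\log(2N/r)=O(\log(D/\eta))$. □

**Proposition 4.7.** *Let the standing assumption hold, and let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Perform one run from a cold start, with random $h$, with $c$ given by (5), and with*

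$$\eta=\frac{\varepsilon}{10K},\qquad n=\big\lceil(4c+4)\ln(8K/\varepsilon)\big\rceil.$$

*The values $\theta_k$ are nondecreasing. With probability at least $1-\delta$,*

$$\theta_n\ge\theta^*-\varepsilon(1+\Lambda),\qquad w(\bar x_n)\le\theta^*+\varepsilon,\qquad\ell(\bar x_n)\le(1+\varepsilon)\mathbf 1.$$

*In expectation, the run uses $O(D\log(D/\delta)\log^2(D/\varepsilon))$ evaluations and $\tilde O(D^2|E|+D^3)$ arithmetic operations in total.*

*Proof:* Monotonicity is enforced by Step 2(c). By Lemma 4.3, $(h,c)$ is admissible with probability at least $1-\delta$, and then Lemma 4.4 applies. Since $\gamma_n\le\varepsilon/(8K)$, the right side of (7) is at most $\varepsilon\Lambda/2+\varepsilon(1+\Lambda)/2$. The bound on $w(\bar x_n)$ follows from (6) and convexity. As $y_n=(1-\gamma_n)\bar x_n$, every load of $\bar x_n$ is at most

$$\frac{1+\eta}{1-\gamma_n}\le\frac{1+\varepsilon/10}{1-\varepsilon/8}\le1+\varepsilon.$$

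The run applies Lemma 4.6 at most $2n=O(\log(D/\delta)\log(D/\varepsilon))$ times. Each evaluation, each update of $y_k$, and each computation of a set $H(\cdot)$ costs $O(D|E|)$. This gives both counts. □

The algorithm does not need to know $\Lambda$.

## 5 Example

The following instances show that the bounds of Section 4 on block size and on evaluations are essentially tight.

Fix $K\ge2$ and an integer $M\ge\max\{48,\log_2K\}$. Put

$$N=(K-1)M,\qquad g=\lceil\log_2N\rceil,\qquad L=2g+M+1,\qquad T=L+3.$$

Then $M\le T\le5M+4$, so $N=\Theta(KT)$.

There are $K-1$ *runners*. Runner $b$ travels along its own path of edges $e_{b,0},\dots,e_{b,L}$. The remaining agent is the *crosser*. From its starting edge, a binary tree of transitions of depth $g$ leads to $N$ leaf edges. Each leaf is followed by its own *lane* of $M$ edges. Each lane is followed by a leaf of a second tree of depth $g$, which merges into the crosser's destination. Without waiting, every agent arrives in period $L$.

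Index the lanes by the pairs $(b,t)$ with $g<t\le g+M$. The edge of lane $(b,t)$ that is reached in period $t$ without waiting is $\bar e_{b,t}$. The zones $[e_{b,t}]$ for these pairs are the *crossings*, and no other zone is shared. Transitions are allowed only along the paths, trees and lanes, so $\Delta=2$. We identify lane $(b,t)$ with the zone constraint $([e_{b,t}],t)$, and call $t$ the *nominal period* of its crossing.

For a nonempty set $Y$ of lanes, the instance $\mathcal I(Y)$ is obtained by deleting the exit transition of every lane outside $Y$.

At a point of $P$, an entry constraint $(a,e,e',t)$ can be violated only if $(e,e')$ is a transition of $a$'s own network into a crossing where another agent has positive mass in period $t$. Indeed, in every other case either the two terms of $a$ vanish or the terms of the other agents vanish, and no zone is accessible to three agents. In particular, the entry constraints of the deleted transitions hold on all of $P$. We keep them, so that all instances have the same index set $I$. This changes neither $\theta^*$ nor the analysis of Section 4.

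**Two bounds on the dual function.** Suppose that nobody waits and the crosser uses lane $i\in Y$. This plan violates only the zone constraint $i$, which has load $2$. Hence

$$\theta(\nu,\pi)\le L+\pi_i\qquad(i\in Y). \tag{11}$$

Suppose instead that the runners start one period late and the crosser three periods late. This plan is a feasible schedule, and every crossing is empty in its nominal period. Hence

$$\theta(\nu,\pi)\le L+3-\sum_{\text{all lanes }i}\pi_i. \tag{12}$$

**The optimal value.** Put $p=1/(|Y|+1)$. We show that

$$\theta^*=L+p,\qquad\Lambda<1. \tag{13}$$

Set $\pi_i=p$ for $i\in Y$ and $\pi_i=0$ elsewhere. Give the crosser weight $p$ in $\nu$, and give runner $b$ weight $p$ times the number of lanes $(b,t)$ in $Y$. In any plan, agent $a$ either arrives at least one period late or pays multipliers totalling $\nu_a$ at its crossings. Thus $\theta(\nu,\pi)\ge L+1-p|Y|=L+p$, while $\|\pi\|_1<1$.

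For the reverse bound, let each runner start one period late with probability $p$. Let the crosser take each lane of $Y$ without waiting with probability $p$, and start one period late with the remaining probability $p$. The expected incidence vector lies in $P$ and has $w=L+p$. Each crossing has load at most $1$ in its nominal period, at most $2p\le1$ in the next period, and zero otherwise. In an entry constraint that could be violated, both terms of the entering agent come from late mass. Its load is therefore at most $(2p+1)/2\le1$. This proves (13).

**The black-box model.** A *black-box method* is a possibly randomized algorithm that knows everything except $Y$, and learns about $Y$ only through evaluations. Ties between minimizing plans are broken by an order fixed in advance. The algorithm of Section 4 is such a method.

**Proposition 5.1.** *(i) If $Y$ contains all lanes, then $\theta^*>L$, and every dual solution that improves on the shortest-path bound $L$ has at least $N=\Theta(KT)$ positive multipliers $\pi_i$.*

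*(ii) Let $s=\lfloor N/48\rfloor$, and let $Y$ be a uniformly random set of $s$ lanes. A black-box method that makes at most $s/12$ evaluations returns multipliers with $\theta\ge\theta^*-1/(2s+2)$ with probability at most $2^{-s}$.*

*Proof:* Part (i) follows from (11) and (13).

For (ii), fix the random bits of the method. Let $Y'\subseteq Y$ be the set of lanes used by the plans that it receives. Each answer is the first minimizer among the plans whose lane lies in $Y'$. By induction on the queries, $Y'$ therefore determines the whole execution. Since $|Y'|\le s/12$ and $N<96s$, the number of possible outputs is at most

$$\sum_{j\le s/12}\binom Nj\le\Big(\frac{12\,\mathrm eN}{s}\Big)^{s/12}\le(1152\,\mathrm e)^{s/12}\le2^s.$$

For an output $(\nu,\pi)$, let $W$ be the set of lanes with $\pi_i\ge1/(2s+2)$. If the output is successful for $Y$, then $\theta\ge L+1/(2s+2)$ by (13). Then (11) gives $Y\subseteq W$, and (12) gives $|W|\le6s+6$. So one output is successful for at most the fraction

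$$\binom{6s+6}{s}\Big/\binom Ns\le\Big(\frac{12s}{N}\Big)^s\le4^{-s}$$

of the sets $Y$. Multiplying by the number of outputs, and averaging over the random bits, proves (ii). □

By Markov's inequality, the bound $\Omega(KT)$ also applies to the expected number of evaluations of any black-box method that succeeds with probability $2/3$. On these instances $\Lambda<1$. So Proposition 4.7, with $\varepsilon=1/(4s+4)$ and $\delta=1/3$, reaches the same accuracy with an expected $O(KT\log^3(KT))$ evaluations.

## 6 Discussion

**Earlier algorithms for this dual.** The termination argument of [5] counts facets of the dual function and gives no polynomial bound. Nothing above relies on it. Our algorithm differs from the one in [5], since it replaces the line search by maximization over a block of coordinates. It retains monotonicity and exact termination, and adds the bounds of Propositions 4.5 and 4.7.

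For the other comparisons, let $\Delta$ be bounded and put $m=K|E|T$. The linear programming approach of [6], written over the time-expanded network, has order $m$ variables. On a general network, its layered structure gives the treewidth bound $O(K|E|)$. The table omits logarithmic factors, including those in the accuracy and in $\Lambda$. The exponent of matrix multiplication is $\omega\ge2$.

| Method | Evaluations | Bound on operations |
|---|---|---|
| Cutting planes on the full dual [9, 12] | $m$ | $m^3$ |
| LP approach with a general solver [3] | – | $m^\omega$ at best |
| LP approach with a treewidth solver [8] | – | $m\,(K\lvert E\rvert)^{(\omega+1)/2}$ |
| Proposition 4.7 | $KT$ | $K^2T^2\lvert E\rvert+K^3T^3$ |

The number of evaluations improves by a factor of order $|E|$ for every horizon. Feasibility implies $K\le|E|$. So for $T\le|E|$ our operation bound is never of larger order than the others, even if $\omega=2$. For fixed $K$ and $T=\Theta(\sqrt{|E|})$, as for trips across a square grid, it is $|E|^2$, while the others are at least $|E|^3$. For horizons much longer than $|E|$, the LP solvers can have the smaller bound.

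**Origin of the techniques.** Moving a feasible point toward the solution of a relaxation, and selecting constraints near that point, underlies the in-out method of Ben-Ameur and Neto [1] and the working-set method of Johnson and Guestrin [10]. The latter is the closest methodological predecessor. It guarantees geometric progress for strongly convex problems by enlarging the working set as needed. Clarkson [2] exploits small optimal bases through sampling, with a logarithmic dependence on the number of constraints. Generating collision constraints on demand is established practice in multi-agent path finding [11].

The inverse relation between step size and largest overload is the width principle of Plotkin, Shmoys and Tardos [14]. The random groups are borrowed from the Count-Min sketch [4]. The counting in Proposition 5.1(ii) is a sample-compression argument in the sense of [13]. Our contribution is to combine the count of heavy constraints with random group inequalities, which controls the block size and the rate together with no dependence on $|E|$, and to prove the lower bounds.

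**Conventions at the destinations.** We followed [5, Eq. (19)], which prices every zone. Elsewhere, [5] does not charge an agent parked at its destination (its Eq. (10)), or exempts destination zones from the capacity constraint (its Constraint 6). Section 4 covers both variants.

In the first, the terms $x_{a,d_a,t}$ are deleted from all loads, and the proofs are unchanged. In the second, form the groups from the non-exempt zones only, and include in every $H(y)$ the at most $2K^2\Delta T$ entry constraints that lead into exempt zones. These constraints then belong to every subproblem, so their parents are never needed. The results of Section 4 hold with $D+2K^2\Delta T$ in place of $D$.

## 7 Conclusions

For feasible instances, the Lagrangian dual of [5] can be solved exactly by a monotone ascent whose block size and number of iterations are polynomial in $K$, $\Delta$ and $T$ alone. For bounded $\Delta$, polynomially bounded $\Lambda$ and inverse-polynomial accuracy, $KT$ evaluations suffice up to logarithmic factors, and the instances of Section 5 show that black-box methods can need $\Omega(KT)$.

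These are worst-case results, and we have not tested the algorithm numerically. It remains open whether the exact algorithm can also be implemented with a number of evaluations nearly linear in $KT$.
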